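# Quartet-Based Learning of Hierarchical Latent Class Models: Learning from Forks Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical latent class (HLC) model, four observed variables are joined either through one latent node (a fork) or through two (a dogbone). Quartet-based methods recover the model structure from the way dogbones pair up their variables. This paper asks what can be learned, and at what cost, from a test that says only whether a quartet is a fork. The forks determine the structure exactly when no two latent nodes of degree three are adjacent. For such structures on $n$ observed variables, the optimal number of tests is $\Theta(n^2)$ with randomization and $\Theta(n^{5/2})$ without it. More generally, if connected groups of degree-three latent nodes have at most $c$ members, then finding everything that the forks determine takes $\Theta(cn^2)$ randomized or $\Theta(\sqrt c\,n^{5/2})$ deterministic tests. The algorithms need to know neither $c$ nor the degrees. The lower bounds hold even when $c$ is known, all degrees are at most four, and only shallow latent variables are sought.

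## 1 Introduction

An HLC model (Zhang 2004) is a graphical model on a tree whose leaves are observed, or *manifest*, and whose internal nodes are *latent*. A latent node is *shallow* if it has a manifest neighbor, and its manifest neighbors then form a *sibling cluster*. The structure induced on a quartet of manifest variables is either a fork or one of three dogbones.

Chen and Zhang (2006) showed that the sibling clusters can be found from $O(kn^2)$ quartet structures, where $k$ is the number of clusters. They remarked that their algorithm draws all its conclusions from dogbones and none from forks. Yet the fork is the simplest of the four structures, being that of an ordinary latent class model. A test of its fit returns a single bit, and a rejection does not say which dogbone is the right one. This suggests the opposite question:

> What can be identified if we are told only which quartets are forks, and how many quartets must be tested?

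The first half has a short answer: forks reveal the latent nodes of degree at least four, and nothing else. The second half is the main subject of the paper. Let $c\ge1$ bound the size of every connected set of degree-three latent nodes. The case $c=1$ consists of the structures that their forks determine completely. The worst-case numbers of quartets are as follows.

| Information per quartet | Structures | Randomized | Deterministic |
|---|---|---|---|
| Full structure (known) | $c=1$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Fork or not | $c=1$ | $\Theta(n^2)$ | $\Theta(n^{5/2})$ |
| Fork or not | $1\le c\le n$ | $\Theta(cn^2)$ | $\Theta(\sqrt c\,n^{5/2})$ |

Thus, on identifiable structures, giving up the dogbones costs a randomized learner only a constant factor in the worst case. It costs a deterministic learner a factor of order $\sqrt n$.

## 2 Related work

The closest line of research reconstructs trees from queries that return the full structure of a quartet or rooted triple. Pearl and Tarsi (1986) used $O(n\log n)$ queries for bounded degree. Brodal *et al.* (2001) proved the tight deterministic bound $\Theta(nd\log_d n)$ for maximum degree $d$. Bastide and Groenland (2023) proved randomized lower bounds of this order for distance queries and related models. Arvanitakis *et al.* (2026) treat randomly sampled quartets.

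The upper bounds in the first row of the table are due to Brodal *et al.* The lower bounds follow by comparing a star with a star in which one unknown pair of leaves has been given its own latent parent. The quartet and triple algorithms above all need to know how a quartet or triple is resolved.

Forks have been studied in two other settings. Ng and Wormald (1996) and Jansson *et al.* (2018) decide the consistency of given constraints that include unresolved triples, called fans. Kummerfeld and Ramsey (2016) cluster the indicators of linear latent variable models by testing whether all tetrad differences of a quartet vanish, which is a fork test. Their models need not be trees, and their search may examine $\Theta(n^4)$ quartets. We know of no earlier determination of the number of fork tests needed.

Several of our tools are borrowed. The probes of Section 5 use two standing members, as in Chen and Zhang (2006). Finding a balanced separator through random leaves is familiar from path queries (Wang and Honorio 2019; Afshar *et al.* 2020). For the related separator queries, Jagadish and Sen (2013) gave a deterministic algorithm that also loses a factor of roughly $\sqrt n$ against randomized ones. The sets in Proposition 3 are a variant of the designs of Nisan and Wigderson (1994), and Lemma 6 is a form of the lopsided local lemma.

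## 3 HLC Structures and Problem Statement

An *HLC structure* $\mathcal S$ is an unrooted tree whose leaves are $n\ge5$ manifest variables. All structures are assumed *regular*, meaning that every latent node has degree at least 3. Deleting a latent node partitions the manifest variables into its *branches*. A quartet is a *fork* if its members lie in four different branches of some latent node.

**Assumption 1** *A routine is available that correctly reports whether any given quartet is a fork of $\mathcal S$.*

A call to this routine is a *fork test*. Tests may be chosen adaptively, and we count only tests.

Call a latent node *narrow* if its degree is 3, and *wide* otherwise. The *profile* of $\mathcal S$ is the set of branch partitions of its wide nodes. Let $c(\mathcal S)$ be the largest size of a connected set of narrow nodes, with $c(\mathcal S)=1$ if there are none.

We consider two problems.

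- The *profile problem* is to compute the profile.
- The *cluster problem* is to output a list of sibling clusters of $\mathcal S$ that includes the cluster of every wide shallow node.

The sibling cluster of a node consists of its singleton branches, so solving the profile problem solves the cluster problem. Listing all sibling clusters, as Chen and Zhang do, also solves it. Our upper bounds are for the profile problem and our lower bounds are for the cluster problem.

## 4 Technical Preparations

Fix a manifest variable $R$. Delete it and root the tree at its neighbor. This gives a rooted tree with $N=n-1$ leaves, in which narrow nodes have two children and wide nodes have at least three. Write $L(v)$ for the set of leaves below $v$. A node counts as being below itself.

Three leaves form a *fan at $v$* if they lie below three different children of $v$. Thus $\{x,y,z\}$ is a fan if and only if $\{R,x,y,z\}$ is a fork. We call a test of such a quartet a *fan test*.

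**Lemma 1** *Let $\{x,y,z\}$ be a fan at $v$, and let $w$ be another leaf. Consider the three triples obtained by replacing one member with $w$.*

1. *If $w\notin L(v)$, none is a fan.*
2. *If $w$ lies below the same child of $v$ as one of $x,y,z$, exactly the triple that replaces this member is a fan.*
3. *Otherwise all three are fans.*

**Proof:** Each triple contains two leaves whose lowest common ancestor is $v$, so it can be a fan only at $v$. The three cases follow from the definition. □

**Proposition 1** *A quartet not containing $R$ is a fork if and only if it contains exactly one or exactly four fans. Hence every fork test can be simulated by at most four fan tests.*

**Proof:** A fork contains a fan, because at most one of its members lies in the branch containing $R$. If $\{x,y,z\}$ is a fan at $v$, then $v$ is the only node with these leaves in three different branches. So $\{x,y,z,w\}$ is a fork precisely in cases 1 and 3 of Lemma 1. □

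From now on, all tests are fan tests. To *open* a wide node means to compute the leaf sets of its children.

**Lemma 2** *A wide node can be opened once a fan at it is known. Opening all wide nodes takes $O(N^2)$ tests in total.*

**Proof:** Let $\{x,y,z\}$ be a fan at $v$. By Lemma 1, at most $3N$ tests give the leaf sets of three children and the set $U$ of the other leaves below $v$.

For $w,w'\in U$, the triple $\{x,w,w'\}$ is a fan exactly when $w$ and $w'$ lie below different children. Test one member of $U$ against the others, remove its class, and repeat. At most $N$ of these tests are negative. The positive ones use distinct pairs with lowest common ancestor $v$. Summing over the fewer than $N$ wide nodes gives the bound. □

Whenever our algorithms find a fan, they open its node, unless the leaf sets already computed show that it is open. We account for these tests separately by Lemma 2.

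A *region* is a connected component of the unopened latent nodes. Its *tips* are the children of its nodes that lie outside it, so each tip is a leaf or an opened node. Its *size* is its number of tips.

**Lemma 3** *The leaf sets of the root and tips of every region can be computed without further tests. If opening some nodes divides a region of size $m$ into subregions of sizes $m_1,m_2,\dots$, then $\sum_i(m_i-1)\le m-1$.*

**Proof:** The roots of regions are the unopened latent nodes among the root of the tree and the children of opened nodes. Their leaf sets are known, and distinct nodes have distinct leaf sets. The tips of the region rooted at $u$ correspond to the maximal subsets of $L(u)$ that are singletons or leaf sets of opened nodes.

For the inequality, observe that the size of a region, minus one, is the sum over its nodes of the number of children minus one. □

## 5 Learning from Forks: The Principle

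We first determine what can be learned at all.

**Theorem 1** *Two structures have the same forks if and only if they have the same profile. A structure $\mathcal S$ is the only one with its forks if and only if $c(\mathcal S)=1$.*

**Proof:** The profile determines the forks by definition. Every wide node has a fan, so the forks determine the profile by Lemma 2.

Suppose $c(\mathcal S)=1$, and open all wide nodes. Every region then has size 2, and a region of size 2 can only be a single narrow node. By Lemma 3, the profile therefore determines the leaf sets of all latent nodes, and hence the tree.

If two narrow nodes are adjacent, exchange a subtree attached to one with a subtree attached to the other. This changes the structure but preserves the branches of every other node. □

It remains to find a fan at each wide node cheaply. Fix a region $G$ of size $m$. Call its tips *points*, and represent each by a leaf below it. Three points can form a fan only at a node of $G$.

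To *probe* a point $y$ means to test all triples of points that contain $y$. This takes fewer than $m^2$ tests and opens every wide ancestor of $y$ in $G$.

Put $\alpha=1/56$. A node of $G$ is *heavy* if more than $(1-\alpha)m$ points lie below it. The heavy nodes form a path descending from the root of $G$. A subregion is *large* if its size exceeds $(1-\alpha)m$. By Lemma 3 there is at most one large subregion, and its root is heavy.

Call $G$ *settled* if there is no large subregion, or if every tip of the large subregion has a probed point below it. In the second case the large subregion contains no wide node.

The operation `Advance` does nothing if $G$ is settled. Otherwise it picks a tip of the large subregion with no probed point below it, and probes a point below that tip.

**Proposition 2** *Let $c=c(\mathcal S)$. If at most $k$ heavy wide nodes are unopened, then $G$ is settled after at most $(c+1)(k+1)$ further calls to `Advance`. This remains true if other probes and openings take place between the calls.*

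**Proof:** Consider the calls made while the large subregion has a fixed root $u$. If $u$ is wide, the first call opens it.

If $u$ is narrow, let $C$ be the maximal connected set of narrow nodes of $G$ containing $u$. Its nodes have $|C|+1\le c+1$ children outside $C$, each of which is a point or a wide node. Every call probes a point below one of these children. Afterwards that child is a tip with a probed point below it, so it is not chosen again. Hence at most $c+1$ calls make a probe while the root is $u$.

When the root changes, the new root is a heavy node of the previous large subregion. Its parent is a heavy wide node that has just been opened. So the root changes at most $k$ times. □

With probability greater than $1-\alpha$, a random point lies below the lowest heavy node. Probing it then opens *all* heavy wide nodes. We next construct a deterministic substitute that opens all but a few.

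Suppose $m\ge4$. Choose a prime $q$ with $\sqrt m/2<q\le\sqrt m$, and identify $q^2$ of the points with $\mathbb F_q^2$. Since $\binom m2<8q^4\le q^7$, we can assign to the pairs $p$ of points distinct polynomials $f_p$ over $\mathbb F_q$ of degree at most 7 with zero constant term. For $1\le j\le q$, let
$$A_p=\{(a,\,f_p(a)+i):a\in\mathbb F_q,\ 0\le i<j\}.$$
The operation `Sweep(j)` tests $p\cup\{y\}$ for every pair $p$ and every $y\in A_p\setminus p$. It takes at most $jqm^2$ tests.

**Proposition 3** *After `Sweep(j)`, at most $\lceil q/(7j)\rceil$ heavy wide nodes are unopened.*

**Proof:** Put $k=\lceil q/(7j)\rceil$. Each $A_p$ has $jq$ points. For $p\ne p'$, the polynomial $f_p-f_{p'}$ takes each value at most 7 times, so $|A_p\cap A_{p'}|\le7j^2$. The union of the sets of any $k$ distinct pairs therefore has size at least
$$kjq-7j^2\binom k2\ \ge\ \frac{kjq}{2}\ \ge\ \frac{q^2}{14}\ >\ \alpha m .$$

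Let $u$ be the lowest heavy node, and let $v\ne u$ be an unopened heavy wide node. Form a pair $p(v)$ from points below two different non-heavy children of $v$. Every point below $u$ forms a fan at $v$ with $p(v)$. Since $v$ is unopened, $A_{p(v)}$ contains no such point.

The pairs $p(v)$ are distinct, and fewer than $\alpha m$ points are not below $u$. So there are at most $k-1$ such nodes $v$, in addition to $u$. □

## 6 Learning from Forks: The Algorithms

Figure 1 shows the two algorithms. They differ only in how they settle a region, and neither uses the value of $c(\mathcal S)$.

```
Procedure FindProfile:
1. Put the region formed by all latent nodes on a list.
2. While the list is not empty,
3.     remove a region G from it and call Settle(G);
4.     add the subregions of G that are not large to the list.
5. Return the branch partitions of the opened nodes.

Procedure Settle(G), randomized version:
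1. Until G is settled,
2.     probe a uniformly random point, then call Advance.

Procedure Settle(G), deterministic version:
1. If m ≥ 4, then for j = 1, 2, 4, ... while j ≤ q,
2.     call Sweep(j), then call Advance 5jq times;
3.     if G is settled, return.
4. Call Advance until G is settled.
```

Figure 1: Computing the profile from fork tests.

A large subregion is discarded only when it contains no wide node, and the subregions put on the list are smaller than $G$. So `FindProfile` terminates with all wide nodes open. To count tests, write $c=c(\mathcal S)$.

In the randomized version, all heavy wide nodes are open after at most two iterations in expectation. By Proposition 2, at most $c+1$ further iterations follow. Settling $G$ therefore takes $O(cm^2)$ expected tests.

In the deterministic version, stage $j$ takes $O(jm^{5/2})$ tests. If $j^2\ge c$, Propositions 2 and 3 show that the number of calls to `Advance` needed is at most
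$$(c+1)\Big(\frac q{7j}+2\Big)\le\frac{5cq}{j}\le5jq .$$
So the first stage with $j\ge\sqrt c$ settles $G$, and the stages take $O(\sqrt c\,m^{5/2})$ tests together. If Line 4 is reached, then either $m<4$, or the last stage had $q/2<j<\sqrt c$. In both cases $m<16c$. Line 4 makes at most $m$ probes, so it takes at most $m^3=O(\sqrt c\,m^{5/2})$ tests.

Finally, the subregions put on the list satisfy $m_i-1\le(1-\alpha)(m-1)$. For $\gamma\in\{2,5/2\}$, Lemma 3 gives
$$\sum_i(m_i-1)^\gamma\le(1-\alpha)^{\gamma-1}(m-1)^\gamma .$$
Since $m\le2(m-1)$, the cost bounds for successive generations of regions form a geometric series. Adding the $O(N^2)$ tests of Lemma 2, we obtain the following.

**Theorem 2** *Under Assumption 1, `FindProfile` returns the profile of any structure $\mathcal S$. The randomized version never errs and uses $O(c(\mathcal S)\,n^2)$ tests in expectation. The deterministic version uses $O(\sqrt{c(\mathcal S)}\,n^{5/2})$ tests.* □

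## 7 An Example

Consider the running example of Chen and Zhang (2006). Its latent nodes form a path $H_1,H_0,H_2$, with sibling clusters $\{Y_0,Y_1,Y_2\}$, $\{Y_3\}$ and $\{Y_4,Y_5,Y_6\}$ respectively. Only $H_0$ is narrow, so the forks determine the structure.

Take $R=Y_0$. The fans are $\{Y_4,Y_5,Y_6\}$ and the four triples that contain $Y_1$ and $Y_2$.

- Probing $Y_3$ finds the fan $\{Y_1,Y_2,Y_3\}$ and opens $H_1$. One region remains, with tips $Y_3,Y_4,Y_5,Y_6$.
- Probing $Y_4$ in this region finds $\{Y_4,Y_5,Y_6\}$ and opens $H_2$.
- The last region has the two tips $Y_3$ and $H_2$, so it is a single narrow node.

The cluster $\{Y_3\}$ is thus identified, although no fork is centered at $H_0$.

## 8 Learning from Forks: The Deterministic Lower Bound

Fix $c\ge1$. Call a rooted tree *admissible* if every latent node has two or three children and every connected set of narrow nodes has size at most $c$. Admissible trees exist on any nonempty leaf set: start from one leaf or a narrow node with two leaves, and repeatedly put a wide node with two new leaves on top.

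An adversary will build an admissible tree from the top down, answering "no" to every triple inside the part not yet built. The main task is to show that this part can always be completed.

A *side tree* starts as a single leaf and may be *extended* any number of times. An extension joins the current side tree and a new leaf $y$ under a narrow node. It then joins this node and two more new leaves, the *helpers* of $y$, under a wide node.

A *layer* on a leaf set $W$ is a path of at most $c$ narrow nodes followed by one wide node. Each of these narrow nodes has a side tree as its other child. The children of the wide node are a pair $p$ of leaves and an unspecified tree on the *remainder* $W'\subset W$.

Stacking layers and finishing with an admissible tree gives an admissible tree. A layer decides the status of every triple not contained in $W'$. It *avoids* a set $D$ of triples if it makes none of them a fan.

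For $B\subseteq W$, let $\deg(B)$ be the sum, over $y\in B$, of the number of triples of $D$ containing $y$. Put $\delta=10^{-6}$ and $m_0=10^7$. We make no attempt to optimize constants.

**Lemma 4** *Let $|W|=m\ge\max(m_0,c)$ and $s=\sqrt{cm}$. Let $D$ be a set of triples in $W$ such that*
$$\deg(B)\le\delta ms\,(|B|+s)\qquad\text{for all }B\subseteq W.\tag{1}$$
*Let $Z\subseteq W$ have at most $m/2$ members. Then there is a nonempty stack of layers avoiding $D$ whose remainder $W'$ is disjoint from $Z$ and satisfies*
$$|W\setminus W'|\le\min\{0.53m,\ 4|Z|+s/1000\}.$$
*The pair of the first layer can be chosen outside any prescribed set of at most $m$ pairs.*

**Proof:** We build at least one layer, and continue until all of $Z$ is used. The count at the end of the proof shows that at least $m/3$ leaves are unused at all times.

*Choosing the pair.* At least $m^2/20$ unused pairs are not prescribed. By (1), $3|D|\le2\delta m^2s$. So one such pair $p$ lies in at most $40\delta s$ triples of $D$. Let $Y_p$ be the set of unused leaves $y$ with $p\cup\{y\}\in D$.

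*Building the side trees.* Put $u=\lfloor m/100\rfloor$ and $\kappa=\binom u2\ge10\delta m^2$. Process the members of $Y_p$ and then those of $Z$, skipping leaves already used. Let $y$ be the next leaf.

- If there is a current side tree, with leaf set $B$, and $\deg(B\cup\{y\})<\kappa$, extend it by $y$. To find helpers, take a pool of $u$ other unused leaves, drawn from $Z$ as far as possible. Some pair in the pool forms no triple of $D$ with a member of $B\cup\{y\}$. Use this pair.
- Otherwise, if the layer has fewer than $c$ side trees, start a new one with $y$.
- Otherwise declare the layer *full* and leave $y$ for the next layer.

*Full layers are big.* Let $B_1,\dots,B_c$ be the leaf sets of the side trees of a full layer, and let $B_{c+1}=\{y\}$. Then $\deg(B_i\cup B_{i+1})\ge\kappa$ for every $i\le c$. Hence
$$\deg\Big(\bigcup_iB_i\Big)\ge c\kappa/2\ge5\delta ms^2 .$$
By (1), this union has at least $4s$ members.

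Processing $Y_p$ uses at most $120\delta s$ leaves, so it ends before the layer is full. Thus no member of $Y_p$ is in the remainder. Together with the choice of helpers, this shows that the layer avoids $D$.

*Counting used leaves.* Call $p$, the members of $Y_p$ and their helpers the *overhead* of the layer. It has at most $2+120\delta s\le s/1000$ leaves.

Any other used leaf is in $Z$ or is a helper of a member of $Z$. A helper outside $Z$ is used only when fewer than $u$ other members of $Z$ remain. So the number of leaves that are not overhead is at most
$$M=|Z|+2\min(|Z|,m/100).$$
Each full layer contains at least $2s$ of them, so there are at most $1+M/(2s)$ layers. At any time, therefore, at most $1.001M+s/1000$ leaves have been used. Both stated bounds follow. □

The next lemma completes the tree. Put $\eta=m_0^{-3}$.

**Lemma 5** *Let $|W|=m\ge1$. Suppose $|D|\le\eta\sqrt c\,m^{5/2}$, and every leaf lies in at most $7\eta\sqrt c\,m^{3/2}$ triples of $D$. Then some admissible tree on $W$ has no fan in $D$.*

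**Proof:** We use induction on $m$. If $m\le c$, take a binary tree. If $c<m<m_0$, then $|D|<1$, and any admissible tree will do.

Otherwise, form $Z$ by deleting $\lfloor m/2\rfloor$ leaves one at a time, each lying in the largest number of the surviving triples. A deletion from $i$ leaves removes at least a fraction $3/i$ of these triples. So the number that survive is at most
$$|D|\binom{\lceil m/2\rceil}3\Big/\binom m3\le|D|/8 .$$
The maximum degree never increases during the deletions, so at the end it is at most $|D|/\lfloor m/2\rfloor\le2.1\eta\sqrt c\,m^{3/2}$.

Since $7\eta\le\delta$, Lemma 4 applies. It gives a remainder $W'\subseteq W\setminus Z$ with at least $0.47m$ leaves. We have $0.47^{5/2}>1/8$ and $7\cdot0.47^{3/2}>2.1$. Hence the triples of $D$ inside $W'$ satisfy the hypotheses, and induction completes the tree. □

**Theorem 3** *Let $1\le c\le n$. A deterministic algorithm that solves the cluster problem on all structures with maximum degree at most 4 and $c(\mathcal S)\le c$ needs $\Omega(\sqrt c\,n^{5/2})$ fork tests in the worst case.*

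**Proof:** By Proposition 1 it suffices to count fan tests. We may assume that $N$ is large and, after reducing $c$ by a constant factor, that $c\le N/2$. Put $\varepsilon=(\eta/3)^2$ and $d=\sqrt{\varepsilon c}\,N^{3/2}$. Suppose the algorithm makes at most $\varepsilon\sqrt c\,N^{5/2}$ tests. Divide them into at most $2\sqrt{N/c}$ rounds of at most $2\varepsilon cN^2$ tests each.

The adversary keeps a stack of layers with remainder $W$, which initially contains all leaves. It answers a triple not contained in $W$ according to the stack. It answers "no" to a triple inside $W$, and we call such a triple *denied*.

After each round the adversary applies Lemma 4. Here $D$ is the set of denied triples inside $W$, and $Z$ is the set of leaves of $W$ lying in more than $d$ denied triples.

We check inductively that the lemma applies. The sets $Z$ of different rounds are disjoint, so their sizes sum to at most $3\sqrt\varepsilon N$. The total number of leaves removed from $W$ is therefore at most
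$$12\sqrt\varepsilon N+2\sqrt{N/c}\cdot\sqrt{cN}/1000<N/2 .$$
So $|W|\ge N/2$ and $|Z|\le|W|/2$ throughout. At the start of a round every leaf of $W$ has degree at most $d$. At its end, $\deg(B)\le d|B|+6\varepsilon cN^2$ for all $B\subseteq W$, which implies (1).

The last round ends when the algorithm announces its clusters. We may assume they are disjoint and have at most three members each, since otherwise they are wrong for every admissible tree. They then cover at most $|W|$ pairs inside $W$. In its last use of Lemma 4, the adversary chooses a first pair $p$ that they do not cover.

All leaves of the final remainder have degree at most $d\le\eta\sqrt c\,|W|^{3/2}$. So Lemma 5 completes the tree consistently with all answers. In this tree the members of $p$ are siblings at a wide node, and the output is wrong. □

## 9 Learning from Forks: The Randomized Lower Bound

We will label a fixed tree at random and show that few of its leaves are located. The following lemma controls the information carried by negative answers. It is a form of the lopsided local lemma for permutations (Erdős and Spencer 1991; Lu and Székely 2007), used to bound conditional probabilities as in Haeupler *et al.* (2011). We include the proof.

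Consider a uniformly random bijection from a set of *labels* to a set of *positions*. A *pattern* is an event that specifies the positions of at most three labels. Given a family $\mathcal B$ of patterns, the *load* of a label or position is the sum of the probabilities of the patterns of $\mathcal B$ that mention it. Write $\overline{\mathcal B}$ for the event that no pattern of $\mathcal B$ occurs.

**Lemma 6** *If all loads are at most $1/24$, then $\Pr(\overline{\mathcal B})>0$, and $\Pr(A\mid\overline{\mathcal B})\le2\Pr(A)$ for every pattern $A$.*

**Proof:** We use induction on $|\mathcal B|$. Positivity follows by applying the induction hypothesis to one member of $\mathcal B$ and the family of the others. Let $\mathcal B_1$ consist of the patterns that share a label or position with $A$, and let $\mathcal B_2$ be the rest.

Let $A'$ be any pattern on the same labels as $A$. Permute the positions so as to turn $A$ into $A'$, fixing those mentioned by neither. Any other label that moves lands on a position of $A$, so no pattern of $\mathcal B_2$ is created. Thus $\Pr(A\cap\overline{\mathcal B_2})\le\Pr(A'\cap\overline{\mathcal B_2})$. Averaging over $A'$ gives $\Pr(A\mid\overline{\mathcal B_2})\le\Pr(A)$.

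This suffices if $\mathcal B_1$ is empty. Otherwise induction gives $\Pr(\overline{\mathcal B_1}\mid\overline{\mathcal B_2})\ge1-2\cdot6/24=1/2$, and the claim follows. □

**Theorem 4** *Let $1\le c\le n$. Suppose a randomized algorithm solves the cluster problem with probability at least $2/3$ on every structure with maximum degree at most 4 and $c(\mathcal S)\le c$. Then it needs $\Omega(cn^2)$ expected fork tests on some such structure.*

**Proof:** Again we count fan tests, and we may assume that $N$ is large and $c\le N/6$. We choose a small constant $\beta$ and then a much smaller constant $\varepsilon$. All constants implicit in $O(\cdot)$ are absolute.

*The tree.* Define a *block* with $a\ge3$ leaves recursively. For $a\le7$, use the admissible tree described at the start of Section 8. For $a\ge8$, the root has two leaf children and one narrow child. The subtrees of the narrow child are blocks with $\lfloor(a-2)/2\rfloor$ and $\lceil(a-2)/2\rceil$ leaves.

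Each wide node $v$ is created together with two leaves, which we call its *slots*. A fan at $v$ consists of the two slots and one more leaf below $v$.

Join $c+1$ blocks of nearly equal sizes, with $N$ leaves in all, by a binary tree with $c$ narrow nodes. The result is admissible. Put $b=N/c$. Every leaf has at least one and at most $h=O(\log b)$ wide ancestors, and their leaf counts sum to $O(b)$. Note that $ch^2=O(N)$.

Assign the $N$ labels to the leaf positions uniformly at random. We show that a deterministic algorithm making at most $t=\varepsilon cN^2$ tests succeeds with probability at most $1/10+o(1)$. This suffices: a randomized algorithm with expected cost at most $t/4$, stopped after $t$ tests, would succeed with probability at least $2/3-1/4$, and we could fix its coins.

*The exposure process.* To *expose* a wide node means to reveal the labels at all positions below it. The wide nodes below it then count as exposed too. Both slots of an unexposed wide node are hidden. For the analysis, we apply the following rules after each test.

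- (a) If the triple is a fan at an unexposed node, expose that node.
- (b) While some block has an unexposed root and more than $\beta N^2$ past tests contain a revealed label of that block, expose its root. Here "block" means one of the $c+1$ top-level blocks.
- (c) If a hidden label has occurred in more than $\beta N^2/h$ tests, take the first such label, expose its lowest wide ancestor, and return to (b).

The process *aborts* as soon as more than $N/2$ positions are revealed. A *checkpoint* is a moment, before any abort, that immediately precedes a test, an exposure by rule (c), or the output.

At a checkpoint, condition on the history of answers and exposures. The hidden labels are then placed uniformly, subject to no past test being a fan at an unexposed node. Indeed, fans at exposed nodes are determined by the revealed labels, so exactly these placements produce the given history.

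This condition forbids a family of patterns of two kinds. Both put two labels of a past test into the slots of an unexposed node $v$.

- In the first kind, the third label is hidden and is put at a specified position below $v$. Such a pattern has probability $O(N^{-3})$.
- In the second kind, the third label is already revealed below $v$. Such a pattern has probability $O(N^{-2})$.

*The loads.* One test gives $O(Nh)$ patterns of the first kind and $O(h)$ of the second, with total probability $O(h/N^2)$. By rule (c), a hidden label has occurred in at most $\beta N^2/h+1$ tests. So its load is $O(\beta)+o(1)$.

A hidden position is the third position in $O(th)$ patterns of the first kind, and a slot in $O(tb)$ of them. These contribute $O(t(h+b)/N^3)=O(\varepsilon)$. By rule (b), it is a slot in $O(\beta N^2)$ patterns of the second kind, which contribute $O(\beta)$. Hence Lemma 6 applies at every checkpoint.

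*Few positions are revealed.* We bound the contribution of each rule.

For rule (a), apply Lemma 6 to the patterns of the next test. The leaf counts of the wide ancestors of any position sum to $O(b)$, so the test reveals $O(b/N^2)$ positions in expectation. The total is $O(tb/N^2)=O(\varepsilon N)$.

Rule (b) exposes at most $3t/(\beta N^2)$ blocks, because each test counts toward at most three blocks. This reveals $O(\varepsilon N/\beta)$ positions.

Rule (c) is applied at most $3th/(\beta N^2)$ times. By Lemma 6, the label concerned occupies any given position with probability at most $4/N$. Each wide node is the lowest wide ancestor of at most four positions, and $\sum_{v\text{ wide}}|L(v)|\le Nh$. So one application reveals $O(h)$ positions in expectation. The total is $O(\varepsilon ch^2/\beta)=O(\varepsilon N/\beta)$.

By Markov's inequality, the process aborts with probability at most $1/10$ if $\varepsilon$ is small enough.

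*The output.* If the process does not abort, some wide node $v$ is still unexposed at the end. As in Theorem 3, we may assume that the announced clusters cover at most $N$ pairs of labels. By Lemma 6, the slots of $v$ hold one of these pairs with conditional probability $O(1/N)$. If they do not, the output is wrong. □

## 10 Conclusions

Forks determine the branches of the latent nodes of degree at least four. They determine the whole structure exactly when no two latent nodes of degree three are adjacent. Theorems 2, 3 and 4 give the number of fork tests needed, up to absolute constant factors, for every value of $c$. In the worst case, finding the sibling clusters is already as hard as finding everything the forks determine.

Like Chen and Zhang (2006), we have assumed that every test is answered correctly. The effect of persistent errors, such as those caused by running all tests on one finite data set, remains open.
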